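\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage{natbib,booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage[noend,ruled]{algorithm2e}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{The price of exact truthfulness with bandit feedback and forward-looking experts: A minimax characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner hires one of $K$ experts in each of $T$ rounds to forecast a binary outcome, and each expert reports so as to be hired as often as possible. We show that exact truthfulness makes this problem strictly harder than the classical bandit problem, and we determine by how much. For every loss function and every convex class of calibrated forecasters, the minimax regret of exactly truthful algorithms is $T\,\omega(\sqrt{K/T})$ up to logarithmic factors. Here $\omega$ is the modulus of continuity of the expected loss with respect to an explicit distance between Murphy curves. For the QLIKE loss with bounded variance, the truthful rate is $\tilde\Theta(K^{1/3}T^{2/3})$, whereas honest experts allow $\tilde O(\sqrt{KT})$. For squared loss, finding one informed expert among uninformed ones costs $\Omega(\sqrt{KT})$ instead of $O(K)$, and variance-adaptive regret bounds are impossible. The lower bounds rest on one fact: every calibrated forecaster has a noisy, miscalibrated twin that each truthful algorithm must hire equally often in expectation.
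\end{abstract}

\section{Introduction}

Experts who care about their reputation need not report what they believe. \citet{roughgarden} introduced online learning with such experts, and \citet{freeman} identified an expert's reputation with its probability of being selected. An algorithm is \emph{exactly truthful}, or incentive-compatible, if reporting its belief is always optimal for every expert.

For bandit feedback, \citet{freeman} gave the truthful algorithm WSU-UX, with regret $\tilde O(K^{1/3}T^{2/3})$. \citet{mortazavi} proved that no valid tuning of WSU-UX improves the exponent $2/3$, and asked whether reputation-seeking experts make the bandit problem strictly harder. For \emph{myopic} experts, who look one round ahead, \citet{zimmert} showed that they do not. For \emph{forward-looking} experts, who value all future selections, \citet{komiyama} gave a truthful algorithm with regret $\tilde O(K^{1/3}T^{2/3})$. They suspected that truthfulness has a real cost in this case, but gave no lower bound.

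\paragraph{Main question}
Which bandit problems become harder when the algorithm must be exactly truthful for forward-looking experts, and what is their optimal regret?

\paragraph{Contribution}
We answer this question, up to logarithmic factors, for every loss function and every convex class of calibrated forecasters (Theorem~\ref{thm:main}). The lower bound covers all algorithms that are weakly truthful for the total number of selections. The matching algorithm is strictly truthful for each future round separately, so these two requirements have essentially the same price. The theorem and its proof give the separations in Table~\ref{tab}. To our knowledge, these are the first lower bounds in this model that hold for all truthful algorithms and exceed the classical rates.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Problem & Honest experts & Exactly truthful algorithms\\
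\midrule
QLIKE loss, bounded variance & $\tilde O(\sqrt{KT})$ & $\tilde\Theta(K^{1/3}T^{2/3})$\\
Power loss, $0<\gamma<1/2$ & $O(\sqrt{KT})$ & $\tilde\Theta(K^{\gamma}T^{1-\gamma})$\\
Squared loss, one informed expert & at most $K/4$ & $\Omega(\sqrt{KT})$\\
Squared loss, any fixed instance & $O\bigl(\sum_i(\sigma_i^2/\Delta_i+1)\ln T\bigr)$ & $\Omega\bigl(\sum_i(\mu^*/\Delta_i)\ln T\bigr)$\\
Squared loss, constant loss vectors & $O(K\ln T)$ & $\tilde\Omega(\sqrt{KT})$\\
\bottomrule
\end{tabular}
\caption{Here $\Delta_i$ and $\sigma_i^2$ are the gap and loss variance of a suboptimal expert $i$, and $\mu^*$ is the best mean loss. The fourth row concerns consistent algorithms. The last row concerns algorithms with worst-case adversarial regret $\tilde O(\sqrt{KT})$.}
\label{tab}
\end{table}

Our upper bounds are for i.i.d.\ environments, and our rates above $\sqrt T$ use unbounded losses. We do not determine the worst-case adversarial rate for bounded losses.

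\section{Model and preliminaries}

\subsection{Problem setting}

Let $2\le K\le T$. In round $t$ the learner selects an expert $I_t\in[K]$. That expert forms a belief $b_{I_t,t}\in[0,1]$ and makes a report $r_{I_t,t}\in[0,1]$. The outcome $y_t\in\{0,1\}$ is then revealed, and the learner suffers $\ell(r_{I_t,t},y_t)$. For $j\ne I_t$, the symbols $b_{j,t}$ and $r_{j,t}$ denote the belief and report that $j$ would have produced. An algorithm is any measurable randomized rule for choosing $I_t$ from past observations. Let $N_i$ be the number of rounds in which $i$ is selected.

Following \citet{witkowski} and \citet{komiyama}, a \emph{subjective model} of expert $i$ at round $t$ gives a distribution $D_s$ of $(y_s,r_{-i,s})$ for each $s\ge t$, with different rounds independent. The expert's beliefs are $b_{i,s}=D_s(y_s=1)$.

\begin{definition}\label{def:ic}
An algorithm is \emph{weakly truthful} if the following holds for all $i$ and $t$, all fixed reports and outcomes before round $t$, and all subjective models. If $r_{i,s}=b_{i,s}$ for $s>t$, then $r_{i,t}=b_{i,t}$ maximizes $\E[N_i]$.

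It is \emph{strongly truthful} if the following holds for all $i$, all $t<\tau$ and all subjective models, conditionally on any history before round $t$, including the algorithm's coin tosses. The probability that $I_\tau=i$ is uniquely maximized over $(r_{i,s})_{t\le s<\tau}$ by $(b_{i,s})_{t\le s<\tau}$.
\end{definition}

Strong truthfulness is the notion of \citet{komiyama}. Summing over $\tau$ and averaging over the coin tosses shows that it implies weak truthfulness.

Fix a base rate $p\in(0,1)$, and write $p_1=p$ and $p_0=1-p$. A \emph{report law} is a distribution of $(r,y)\in[0,1]\times\{0,1\}$ with $\Pr(y=1)=p$. A \emph{forecaster} $\nu$ is a report law that is calibrated: $\E[y\mid b]=b$ for $(b,y)\sim\nu$. It is determined by the law of $b$. Any expert who observes a signal about the outcome and computes the posterior is a forecaster in this sense. The \emph{perfect} forecaster has $b=y$.

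In an \emph{instance} $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$, rounds are i.i.d.\ and $(b_{j,t},y_t)\sim\nu_j$. Only one report is seen per round, so the dependence between experts does not affect the interaction. Put
\[
\mu(\nu)=\E_\nu[\ell(b,y)],\qquad \mu_i=\mu(\nu_i),\qquad \mu^*=\min_i\mu_i,\qquad \Delta_i=\mu_i-\mu^*.
\]
When experts report their beliefs, the belief (pseudo-)regret is $\regret_T(\boldsymbol\nu)=\sum_i\Delta_i\E[N_i]$.

It matters that experts look ahead. Suppose that two copies of a classical algorithm are run in alternate rounds. Then a report never affects the next selection, so a myopic expert gains nothing by lying. All the classical rates in Table~\ref{tab} are therefore available for myopic experts.

\subsection{Preliminaries}

A scoring rule $f(r,y)$ is \emph{proper} if, for every $b$, the report $r=b$ maximizes $bf(r,1)+(1-b)f(r,0)$. A loss is proper if its negative is a proper scoring rule. For $\theta\in[0,1]$, the \emph{threshold loss}
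\[
S_\theta(r,y)=\theta(1-y)\ind[r>\theta]+(1-\theta)\,y\,\ind[r\le\theta]
\]
is proper and takes values in $[0,1]$. The \emph{Murphy curve} of a report law $P$ is $M_P(\theta)=\E_P[S_\theta(r,y)]$ \citep{schervish,ehm}. For a forecaster,
\[
M_\nu(\theta)=\E_\nu[m_\theta(b)],\qquad m_\theta(b):=\min\{\theta(1-b),(1-\theta)b\}.
\]
Thus $M_\nu$ is $1$-Lipschitz and $0\le M_\nu(\theta)\le\theta(1-\theta)$.

\begin{definition}
The (one-sided) \emph{Murphy distance}, and the \emph{modulus} of a set $\cP$ of forecasters, are
\begin{align*}
d(\nu,\nu')&=\max_{\theta\in[0,1]}\Bigl(\sqrt{M_\nu(\theta)}-\sqrt{M_{\nu'}(\theta)}\Bigr)_+,\\
\omega(\delta)&=\sup\{\mu(\nu)-\mu(\nu'):\ \nu,\nu'\in\cP,\ d(\nu,\nu')\le\delta\}.
\end{align*}
\end{definition}

We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance and $\kl$ for the Bernoulli relative entropy. We use the standard bounds $\mathrm{TV}(P^{m},Q^{m})\le\sqrt m\,h(P,Q)$ and $\kl(x,x')\ge(\sqrt x-\sqrt{x'})^2$.

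\subsection{Existing results}

Beyond the work discussed in the introduction, truthful bandit algorithms have been studied in pay-per-click auctions, where agents report bids. Deterministic truthful auctions have regret $\Omega(T^{2/3})$ \citep{bss}, while randomization restores square-root regret \citep{bks,hu}. Our lower bounds hold for randomized algorithms. Our algorithm borrows designated rounds and nested confidence intervals from NewCB \citep{bks}, and it converts scores into lotteries as \citet{witkowski} do.

Technically, the closest work is that of \citet{gokul}. They show that a complete and sound sequential calibration measure cannot be exactly truthful, using a hybrid argument with a miscalibrated past and a calibrated future. Claim~\ref{cl:twin} uses the same hybrids. We apply them to miscalibrated laws that are built to be close in Hellinger distance, which turns the argument into sharp regret bounds. The twins themselves are related to the running extrema of a continuous martingale, as in \citet{azema} and \citet{dawid}.

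Describing minimax rates by a modulus of continuity is due to \citet{donoho}, who use Hellinger distance. \citet{rohde} show that local privacy replaces it by total variation. Theorem~\ref{thm:main} identifies the corresponding distance for exact truthfulness. The duality argument in Claim~\ref{cl:dual} adapts that of \citet{juditsky}.

\section{The regret of exactly truthful algorithms}

\subsection{Comparison between honest and truthful learning}\label{sec:twins}

Let $p=1/2$, and consider the \emph{uninformed} forecaster $\nu_0$, with $b\equiv1/2$. Its squared loss is always $1/4$, which a classical learner sees at once. Now consider an expert who reports the true outcome half of the time, and otherwise reports on the wrong side of $1/2$, with $|r-y|$ having density $x^{-2}$ on $[1/2,1]$. This expert's loss has variance $1/12$. Yet it has the same expected score as $\nu_0$ under \emph{every} bounded proper scoring rule. We will show that a truthful algorithm must select the two equally often. It therefore pays for noise that the real data do not contain.

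\begin{definition}
A report law is \emph{diffuse} if $r$ has no atom in $(0,1)$. A \emph{twin} of a forecaster $\nu$ is a diffuse report law $P$ with $M_P=M_\nu$ on $(0,1)$.
\end{definition}

To construct twins, draw $(b,y)\sim\nu$ and an independent $V$ uniform on $(0,1)$. If $b\in\{0,1\}$, put $\tilde b=b$. Otherwise define $\tilde b$ by
\[
\frac{\tilde b}{1-\tilde b}=V^{2y-1}\,\frac{b}{1-b},
\]
which moves the belief away from the outcome. For $b,\theta\in(0,1)$ we have $\Pr(\tilde b\le\theta\mid b,y=1)=\min\{1,\frac{\theta(1-b)}{(1-\theta)b}\}$, and symmetrically for $y=0$. Hence, for every $b$,
\begin{equation}\label{eq:blur}
(1-\theta)\Pr(\tilde b\le\theta,\,y=1\mid b)=\theta\Pr(\tilde b>\theta,\,y=0\mid b)=m_\theta(b).
\end{equation}

For functions $a_0,a_1:[0,1]\to[0,1]$, let $\nu[a_0,a_1]$ be the law of $(r,y)$ when $r=\tilde b$ with probability $a_y(b)$, and $r=y$ otherwise. This law is diffuse. For $\rho\in[0,1]$, let $\nu^\rho$ be the mixture with weight $\rho$ on $\nu$ and weight $1-\rho$ on the perfect forecaster. Its Murphy curve is $\rho M_\nu$. By \eqref{eq:blur},
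\begin{equation}\label{eq:twin}
a_0+a_1\equiv\rho\quad\Longrightarrow\quad \nu[a_0,a_1]\text{ is a twin of }\nu^\rho .
\end{equation}

\subsection{Main theorem and consequences}

\begin{theorem}\label{thm:main}
Let $\ell$ be any loss, and let $\cP$ be a nonempty convex set of forecasters on which $\mu$ is well defined and bounded. Put $\omega_*=\omega(\sqrt{K/T})$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every weakly truthful algorithm has $\displaystyle\sup_{\boldsymbol\nu\in\cP^K}\regret_T(\boldsymbol\nu)\ge\frac{10^{-6}}{\ln(eT)}\,T\omega_*$.
\item Some strongly truthful algorithm has $\displaystyle\sup_{\boldsymbol\nu\in\cP^K}\regret_T(\boldsymbol\nu)\le 8\ln^2(eT)\,T\omega_*$.
\end{enumerate}
\end{theorem}

The algorithm in (i) may know $\cP$, and it need not perform well outside $\cP^K$. The algorithm in (ii) is truthful under all subjective models, whether or not they resemble $\cP$.

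The rate $K^{1/3}T^{2/3}$ of WSU-UX is the exact truthful rate for a standard proper loss, known as QLIKE \citep{patton}. In fact, every exponent between $1/2$ and $1$ occurs for some proper loss.

\begin{corollary}\label{cor:rates}
Let $p=1/2$. The following hold under either notion of truthfulness.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Let $\ell(r,y)=y/r+\ln r$ and $\cP=\{\nu:\E_\nu[1/b]\le4\}$. Then $\E_\nu[\ell^2]\le16$ on $\cP$. The truthful minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$, while honest experts allow $\tilde O(\sqrt{KT})$.
\item Fix $\gamma\in(0,1/2)$. Let $\ell(r,y)=r^\gamma+\gamma r^{\gamma-1}(y-r)$, with $\ell(0,0)=0$, and let $\cP$ contain all forecasters. The truthful minimax regret is $\tilde\Theta(K^\gamma T^{1-\gamma})$, while honest experts allow $O(\sqrt{KT})$.
\end{enumerate}
\end{corollary}

The remaining results concern squared loss, $\ell(r,y)=(r-y)^2$, which is the loss used by \citet{mortazavi}. Call $\nu_0^{1-q}$ the \emph{$q$-informed} forecaster. It discovers the outcome with probability $q$ and otherwise learns nothing.

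\begin{theorem}[One informed expert]\label{thm:screen}
Consider the instances with one $q$-informed expert and $K-1$ uninformed experts. With honest experts, a single algorithm has regret at most $K/4$ on all of them, for every $q$. Every weakly truthful algorithm has regret at least $\sqrt{KT}/768$ on one of them, with $q=\frac18\sqrt{K/T}$.
\end{theorem}

Call a family of algorithms, one for each $T$, \emph{consistent} if $\regret_T\le T^{o(1)}$ on every instance. With honest experts, UCB-V has regret $O(\sum_{i:\Delta_i>0}(\sigma_i^2/\Delta_i+1)\ln T)$ \citep{ucbv}. Truthfulness replaces the variance by the mean.

\begin{theorem}[Every instance]\label{thm:instance}
Every consistent, weakly truthful family satisfies, on every instance,
\[
\liminf_{T\to\infty}\frac{\regret_T}{\ln T}\ge\frac14\sum_{i:\Delta_i>0}\frac{\mu^*}{\Delta_i}.
\]
Some strongly truthful family satisfies, on every instance,
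\[
\limsup_{T\to\infty}\frac{\regret_T}{\ln T}\le256\sum_{i:\Delta_i>0}\Bigl(\frac{\mu^*}{\Delta_i}+1\Bigr).
\]
\end{theorem}

\citet{mortazavi} observed that the update underlying WSU-UX is a case of ML-Prod \citep{gaillard}, an algorithm designed for second-order bounds. One might therefore hope for truthful bandit algorithms that adapt to the quadratic variation or path length of the losses. Classical algorithms can combine worst-case regret $O(\sqrt{KT\ln T}+K\ln T)$ with regret $O(K\ln T)$ on constant losses \citep{ito}. Truthful algorithms cannot.

\begin{theorem}[Constant losses]\label{thm:adv}
Let $\sqrt T\le B\le T/64$. Suppose that a weakly truthful algorithm has expected regret at most $B$ against the best expert in hindsight, on every sequence of beliefs and outcomes. Then its expected regret is at least $2^{-14}(K-1)T/B$ on some sequence whose loss vector is the same in all rounds.
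\end{theorem}

These four results are proved in Appendix~\ref{app}.

\subsection{High-level proof}

We first record two lemmas. For $x,x'\ge0$, maximizing over $\phi$ gives
\begin{equation}\label{eq:var}
(\sqrt x-\sqrt{x'})_+^2=\sup_{\phi\ge0}\bigl[x(1-e^{-\phi})-x'(e^\phi-1)\bigr].
\end{equation}
Hence $d^2$ is a supremum of affine functions of $(\nu,\nu')$, and is convex.

\begin{lemma}\label{lem:scale}
If $\cP$ is convex, $\nu,\nu'\in\cP$ and $\delta>0$, then $\mu(\nu)-\mu(\nu')\le\omega(\delta)\max\{1,d^2(\nu,\nu')/\delta^2\}$.
\end{lemma}

\begin{proof}
We may assume that $\lambda:=\delta^2/d^2(\nu,\nu')<1$. By convexity, $\nu''=(1-\lambda)\nu+\lambda\nu'$ satisfies $d(\nu,\nu'')\le\delta$. Hence $\lambda(\mu(\nu)-\mu(\nu'))=\mu(\nu)-\mu(\nu'')\le\omega(\delta)$.
\end{proof}

Fix an algorithm, an expert $i$, and arbitrary report laws for the other experts. Write $\Pr_P$ for probability when rounds are i.i.d.\ and expert $i$ has report law $P$. Write $n_i(P)$ for the corresponding value of $\E[N_i]$.

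\begin{lemma}\label{lem:stack}
For every integer $m\ge0$, $|\Pr_P(N_i\le m)-\Pr_Q(N_i\le m)|\le\sqrt m\,h(P,Q)$.
\end{lemma}

\begin{proof}
Generate the interaction by giving each expert an i.i.d.\ list of report--outcome pairs, and reading the next pair whenever that expert is selected. The event $\{N_i\le m\}$ depends on the list of expert $i$ only through its first $m$ entries. So the difference is at most $\mathrm{TV}(P^m,Q^m)$.
\end{proof}

Theorem~\ref{thm:main} rests on four claims. The first two give the lower bound.

\begin{claim}[Twins are selected equally often]\label{cl:twin}
Let the algorithm be weakly truthful and let $\nu$ be a forecaster. If $P$ is diffuse and $M_P\ge M_\nu$ on $(0,1)$, then $n_i(P)\le n_i(\nu)$. If $P$ is a twin of $\nu$, then $n_i(P)=n_i(\nu)$.
\end{claim}

\begin{claim}[Close curves give close laws]\label{cl:close}
Let $d(\nu,\nu')\le\delta$, where $0<\delta\le1$. There are a diffuse $P$ with $M_P\ge M_\nu$ on $(0,1)$, and a twin $Q$ of $\nu'$, such that $h^2(P,Q)\le128\,\delta^2\ln(e/\delta)$.
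\end{claim}

The upper bound uses Algorithm~\ref{alg}. Its main input is a distribution $\Lambda$ of pairs $(\theta,\phi)\in[0,1]\times[0,\infty)$. The \emph{penalty} for a pair $(r,y)$ is $X=\phi Z$, where $(\theta,\phi)\sim\Lambda$ and then $Z\sim\mathrm{Bern}(S_\theta(r,y))$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a distribution $\Lambda$, and nondecreasing functions $l_n\le u_n$ for $n\ge1$}
Set $A_0=[K]$, and $W_{i,0}=0$, $L_{i,0}=-\infty$, $U_{i,0}=+\infty$ for all $i$\;
\For{epochs $n=1,2,\dots$}{
 Let $J_n$ minimize $W_{j,n-1}$ over $j\in A_{n-1}$, with ties broken by index\;
 \For{slots $i=1,\dots,K$ (one round each)}{
  \eIf{$i\in A_{n-1}$}{
   Select $i$, draw its penalty $X$, and set $W_{i,n}=W_{i,n-1}+X$\;
   Let $L_{i,n}$ and $U_{i,n}$ be the projections of $l_n(W_{i,n})$ and $u_n(W_{i,n})$ onto $[L_{i,n-1},U_{i,n-1}]$\;
  }{Select $J_n$ and make no update\;}
 }
 $A_n=\{i\in A_{n-1}:L_{i,n}\le\min_{j\in A_{n-1}}U_{j,n}\}$\;
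}
\caption{Elimination with random thresholds}\label{alg}
\end{algorithm}

To make incentives strict, we insert \emph{side rounds}. At its start, each round is independently declared a \emph{probe} or a \emph{prize}, with probability $1/(2T)$ each. Otherwise it is the next slot of Algorithm~\ref{alg}. A probe selects a uniformly random expert, who earns a ticket with probability $1-(r-y)^2$. A prize selects each expert with probability proportional to one plus its number of tickets. The expected number of side rounds is one.

For the analysis, we give the owner of every slot a penalty even if it is inactive, using the report it would have made. The update rules then define $W_{i,n}$, $L_{i,n}$ and $U_{i,n}$ for all $i$ and $n$.

\begin{claim}[Truthful elimination]\label{cl:alg}
With side rounds, Algorithm~\ref{alg} is strongly truthful for all inputs. Moreover, suppose that $u_n-l_n\le w_n$, and that numbers $x_1,\dots,x_K$ satisfy
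\begin{equation}\label{eq:good}
l_n(W_{i,n})\le x_i\le u_n(W_{i,n})\qquad\text{for all $i$ and all $1\le n\le T/K$}.
\end{equation}
Then for these $n$, every minimizer of $x_j$ lies in $A_n$, and every $i\in A_n$ has $x_i-\min_jx_j\le2w_n$.
\end{claim}

\begin{claim}[One distribution of thresholds suffices]\label{cl:dual}
In the setting of Theorem~\ref{thm:main}, suppose that $\omega_*>0$ and put $\alpha=T\omega_*/K$. There are a finitely supported $\Lambda$ and a constant $c$ such that, for all $\nu\in\cP$,
\[
\alpha\ln\E_\nu[e^{X}]\le\mu(\nu)+c
\qquad\text{and}\qquad
\alpha\ln\E_\nu[e^{-X}]\le2\omega_*-\mu(\nu)-c .
\]
\end{claim}

\subsubsection{Proof of Theorem~\ref{thm:main}(i)}

\begin{lemma}\label{lem:two}
Let $\Delta=\mu(\nu)-\mu(\nu')>0$. Suppose that $P$ is diffuse with $M_P\ge M_\nu$, that $Q$ is a twin of $\nu'$, and that $h^2(P,Q)\le K/(54T)$. Then every weakly truthful algorithm has regret at least $T\Delta/24$ on some instance consisting of one copy of $\nu'$ and $K-1$ copies of $\nu$.
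\end{lemma}

\begin{proof}
On the instance $(\nu,\dots,\nu)$, some expert $i$ has $n_i(\nu)\le T/K$. Keep the other experts at $\nu$. Claim~\ref{cl:twin} gives $n_i(P)\le T/K$. Let $m=\lfloor3T/(2K)\rfloor\le3T/4$. Markov's inequality gives $\Pr_P(N_i\le m)\ge1/3$, so Lemma~\ref{lem:stack} gives $\Pr_Q(N_i\le m)\ge1/6$. By Claim~\ref{cl:twin} again, $T-n_i(\nu')=T-n_i(Q)\ge T/24$.
\end{proof}

Let $\delta^2=K/(40000\,T\ln(eT))$. Then $\ln(e/\delta)\le\ln200+\ln(eT)\le5\ln(eT)$, and so $128\,\delta^2\ln(e/\delta)\le K/(54T)$. Apply Claim~\ref{cl:close} and Lemma~\ref{lem:two} to each pair in $\cP$ with $d(\nu,\nu')\le\delta$ and $\mu(\nu)>\mu(\nu')$. This shows that the worst-case regret is at least $T\omega(\delta)/24$. Finally, Lemma~\ref{lem:scale} gives $\omega_*\le40000\ln(eT)\,\omega(\delta)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}(ii)}

Since $d^2\le1/4$, Lemma~\ref{lem:scale} bounds every gap by $\alpha=T\omega_*/K$. If $\omega_*=0$, any inputs give zero regret. Otherwise take $\Lambda$ and $c$ from Claim~\ref{cl:dual}, and set
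\[
l_n(W)=\frac{\alpha(W-2\ln T)}{n}-c,\qquad u_n(W)=\frac{\alpha(W+2\ln T)}{n}-c+2\omega_* .
\]
Side rounds cost at most $\alpha$ in expectation, so it remains to bound the regret of $T$ slots.

The variable $W_{i,n}$ is a sum of $n$ independent penalties under $\nu_i$. Apply Markov's inequality to $e^{W_{i,n}}$ and to $e^{-W_{i,n}}$. With $x_i=\mu_i$, each inequality in \eqref{eq:good} then fails with probability at most $T^{-2}$. So \eqref{eq:good} fails with probability at most $2/T$, which contributes at most $2\alpha$ to the regret. The first epoch costs at most $K\alpha$. Epoch $n+1$ selects only members of $A_n$. Claim~\ref{cl:alg}, with $w_n=2\omega_*+4\alpha\ln T/n$, therefore gives
\[
\regret_T\le(K+3)\alpha+K\sum_{n\le T/K}2w_n\le T\omega_*\bigl(6.5+8\ln T\,\ln(eT)\bigr)\le8\ln^2(eT)\,T\omega_* .
\]
This completes the proof. \qed

\section{Showing the claims}

\subsection{Proof of Claim~\ref{cl:twin}}

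We first treat a single round, using the representation of \citet{schervish}. We include the argument because the endpoints need care.

\begin{lemma}\label{lem:score}
Let $f$ be a bounded measurable proper scoring rule, and let $\nu$ be a forecaster. If $P$ is diffuse and $M_P\ge M_\nu$ on $(0,1)$, then $\E_P[f]\le\E_\nu[f]$. Equality holds if $P$ is a twin of $\nu$.
\end{lemma}

\begin{proof}
The function $G(b)=bf(b,1)+(1-b)f(b,0)$ is a supremum of affine functions with bounded slopes. It is therefore convex and Lipschitz, and $G''$ is a finite nonnegative measure on $(0,1)$. Integration by parts gives $G(b)=(1-b)G(0)+bG(1)-\int m_\theta(b)\,G''(d\theta)$. By calibration,
\begin{equation}\label{eq:nu}
\E_\nu[f]=\E_\nu[G(b)]=p_0G(0)+p_1G(1)-\int M_\nu(\theta)\,G''(d\theta).
\end{equation}
The line $b\mapsto bf(r,1)+(1-b)f(r,0)$ supports $G$ at $r$. Outside the countable set of kinks of $G$, every $r\in(0,1)$ thus satisfies $f(r,y)=G(r)+G'(r)(y-r)$, that is,
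\begin{equation}\label{eq:rep}
f(r,y)=G(y)-\int S_\theta(r,y)\,G''(d\theta).
\end{equation}
This also holds when $r=y$. At $(r,y)=(0,1)$ it holds with ``$\le$'', because the supporting line gives $f(0,1)\le G(0)+G'(0+)=G(1)-\int(1-\theta)\,G''(d\theta)$. The point $(1,0)$ is symmetric.

A diffuse $P$ gives no mass to the kinks. Integrating \eqref{eq:rep} under $P$ and comparing with \eqref{eq:nu} proves the inequality. A twin has $M_P(0+)=M_P(1-)=0$, so it gives no mass to the points $(r,y)=(0,1)$ and $(1,0)$. Equality follows.
\end{proof}

We may assume that, given $y_s$, the reports of the other experts are independent of expert $i$'s report. They are then drawn from a fixed kernel given $y_s$.

Define $f_t(r,y)$ as the expectation of $N_i$ in the following experiment. Expert $i$'s report--outcome pairs are i.i.d.\ from $P$ before round $t$, equal to $(r,y)$ in round $t$, and i.i.d.\ from $\nu$ afterwards.

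We check that $f_t$ is proper. Condition on all reports and outcomes before $t$, and on expert $i$'s reports $b_{i,s}$ for $s>t$. Since $\nu$ is calibrated, the later rounds are independent and $y_s\sim\mathrm{Bern}(b_{i,s})$. For any $b\in[0,1]$, draw $y_t\sim\mathrm{Bern}(b)$ and draw $r_{-i,t}$ from the kernel. This is a subjective model with current belief $b$, under which all later reports of expert $i$ are truthful. By weak truthfulness, $r=b$ maximizes the conditional expectation of $N_i$. Averaging over the conditioning shows that $f_t$ is proper. It is bounded by $T$.

The quantities $\E_P[f_t]$ and $\E_\nu[f_{t+1}]$ describe the same experiment. Also, $\E_\nu[f_1]=n_i(\nu)$ and $\E_P[f_T]=n_i(P)$. Therefore
\[
n_i(P)-n_i(\nu)=\sum_{t=1}^T\bigl(\E_P[f_t]-\E_\nu[f_t]\bigr),
\]
and Lemma~\ref{lem:score} applies to each term. \qed

\subsection{Proof of Claim~\ref{cl:close}}

If $p_1<64\delta^2$, take $P=\nu[0,1]$ and $Q=\nu'[0,1]$. By \eqref{eq:twin} these are twins of $\nu$ and $\nu'$. Both put mass $p_0$ on the point $(0,0)$, so $h^2(P,Q)\le2p_1\le128\delta^2$. The case $p_0<64\delta^2$ is symmetric. We may therefore assume that $\kappa:=2\delta$ satisfies $\kappa\le\sqrt{p_y}/4$ for both values of $y$.

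\paragraph{Construction}
Let $z=1-|r-y|$ be the probability that the report assigns to the realized outcome. A report law is determined by the two functions
\[
F_y(x)=\Pr(z\le x\text{ and the outcome is }y),\qquad x\in[0,1),
\]
with the remaining mass $p_y-F_y(1-)$ placed at $z=1$. If the law is diffuse, its Murphy curve is
\begin{equation}\label{eq:F}
(1-\theta)F_1(\theta)+\theta F_0(1-\theta).
\end{equation}

Let $Q=\nu'[\frac12,\frac12]$, which is a twin of $\nu'$, and let $F_0,F_1$ be its functions. They are continuous, vanish at $0$, and satisfy $F_y\le p_y/2$. By \eqref{eq:blur}, each term of \eqref{eq:F} equals $M_{\nu'}(\theta)/2$. Define $P$ by the functions
\[
F^P_y=\bigl(\sqrt{F_y}+\kappa\bigr)^2 .
\]
On outcome $y$, this removes from the atom at $z=1$ a mass
\[
\epsilon_y\le2\kappa\sqrt{p_y/2}+\kappa^2\le1.7\,\kappa\sqrt{p_y}\le p_y/2 .
\]
That atom has $Q$-mass at least $p_y/2$, so $P$ is a report law. It is diffuse because $F^P_y$ is continuous on $(0,1)$.

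\paragraph{The Murphy curve of $P$}
At least one of $\theta$ and $1-\theta$ is at least $1/2$. Under $P$, the term of \eqref{eq:F} with that coefficient is at least $\frac12(\sqrt{M_{\nu'}(\theta)}+\kappa)^2$. The other term is at least $M_{\nu'}(\theta)/2$. Hence
\[
M_P\ge M_{\nu'}+2\delta\sqrt{M_{\nu'}}+2\delta^2\ge\bigl(\sqrt{M_{\nu'}}+\delta\bigr)^2\ge M_\nu .
\]

\paragraph{The Hellinger distance}
Fix $y$. The atom at $z=0$ contributes $\kappa^2$ to $h^2(P,Q)$. The atom at $z=1$ contributes at most $\epsilon_y^2/(p_y/2)\le6\kappa^2$.

On $0<z<1$, the density of $P$ with respect to $Q$ is $1+\kappa/\sqrt{F_y(z)}$. Since $F_y$ is continuous, it maps this part of $Q$ to Lebesgue measure on a subinterval of $(0,1)$. Using $(\sqrt{1+x}-1)^2\le\min\{x,x^2/4\}$, this part contributes at most
\[
\int_0^{\kappa^2}\frac{\kappa}{\sqrt v}\,dv+\int_{\kappa^2}^1\frac{\kappa^2}{4v}\,dv=2\kappa^2+\frac{\kappa^2}2\ln\frac1\kappa .
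\]
Summing over both outcomes gives $h^2(P,Q)\le\kappa^2(18+\ln(1/\kappa))\le128\,\delta^2\ln(e/\delta)$. \qed

\subsection{Proof of Claim~\ref{cl:alg}}

\paragraph{Eliminated experts do not matter}
The intervals $[L_{i,n},U_{i,n}]$ are nested. So the sets
\[
\tilde A_n=\{i\in[K]:L_{i,n}\le\textstyle\min_{j\in[K]}U_{j,n}\}
\]
decrease with $n$. Every minimizer of $U_{j,n}$ over $[K]$ lies in $\tilde A_n\subseteq\tilde A_{n-1}$. By induction, $A_n=\tilde A_n$. The selections in slots are therefore described by the quantities $W_{j,n},L_{j,n},U_{j,n}$, which depend on the penalties of expert $j$ alone.

\paragraph{Monotonicity}
Lower some penalties of expert $i$ and keep all other penalties fixed. The projection of $x$ onto $[L,U]$ is the median of $L$, $x$ and $U$, which is nondecreasing in each argument. Hence $W_{i,n}$, $L_{i,n}$ and $U_{i,n}$ do not increase.

We have $i\in A_n$ exactly when $L_{i,n}\le\min_{j\ne i}U_{j,n}$. So $i$ does not leave $A_n$. No other expert joins $A_n$, since $\min_jU_{j,n}$ does not increase. It follows that if $J_{n+1}=i$ before the change, the same holds afterwards. Thus expert $i$ keeps every slot in which it was selected.

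\paragraph{Truthfulness}
Fix $i$, rounds $t<\tau$, a history and a subjective model. Past penalties of inactive experts are never used, so we may set them to zero. Condition on the types of all rounds, the probed experts, and all pairs $(\theta,\phi)$. These are independent of the reports and outcomes.

Each round $s\ge t$ now produces at most one random bit, which is either a penalty bit $Z$ or a ticket. The expert to whom this bit belongs is fixed. The bits are independent, because the subjective model is a product over rounds. The laws of the other experts' bits do not depend on the reports of $i$. By properness, truthful reporting minimizes the probability of each of $i$'s penalty bits, and uniquely maximizes the probability of each of its tickets.

Given the bits, the probability that $I_\tau=i$ is nonincreasing in $i$'s penalty bits and nondecreasing in its tickets. So truthful reporting is optimal under the conditioning.

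Now suppose that $r_{i,s}\ne b_{i,s}$ for some $t\le s<\tau$. With positive probability, round $s$ probes $i$ and round $\tau$ is a prize. On that event the selection probability is strictly increasing in the ticket from round $s$, since $K\ge2$. The misreport is therefore strictly worse.

\paragraph{Accuracy}
Under \eqref{eq:good}, induction shows that $[L_{i,n},U_{i,n}]$ is the intersection of the first $n$ confidence intervals of expert $i$. It contains $x_i$ and has length at most $w_n$. If $k$ minimizes $x_j$, then $L_{k,n}\le x_k\le\min_jU_{j,n}$, so $k\in A_n$. If $i\in A_n$, then $x_i\le L_{i,n}+w_n\le U_{k,n}+w_n\le x_k+2w_n$. \qed

\subsection{Proof of Claim~\ref{cl:dual}}

Let $\mathcal C$ be the closure of $\{(M_\nu,\mu(\nu)):\nu\in\cP\}$ in $C[0,1]\times\mathbb R$. It is convex, and it is compact by the Arzel\`a--Ascoli theorem. For each $(\theta,\phi)$, define a continuous affine function on $\mathcal C^2$ by
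\[
g_{\theta,\phi}\bigl((M,\mu),(M',\mu')\bigr)=\mu-\mu'-\alpha\bigl[M(\theta)(1-e^{-\phi})-M'(\theta)(e^\phi-1)\bigr].
\]
By \eqref{eq:var}, $\inf_{\theta,\phi}g_{\theta,\phi}=\mu-\mu'-\alpha d^2$. For pairs coming from $\cP$, this is at most $\omega_*$ by Lemma~\ref{lem:scale}. The bound extends to $\mathcal C^2$, because $d$ is continuous in the two curves under the supremum norm.

The open sets $\{g_{\theta,\phi}<2\omega_*\}$ therefore cover $\mathcal C^2$. Take a finite subcover and apply the minimax theorem to the corresponding functions. This gives a finitely supported $\Lambda$ with $\E_\Lambda[g_{\theta,\phi}]\le2\omega_*$ on $\mathcal C^2$.

Now $\E_\nu[e^{\pm X}]-1=\E_\Lambda[M_\nu(\theta)(e^{\pm\phi}-1)]$. Since $\ln x\le x-1$, all $\nu,\nu'\in\cP$ satisfy
\[
\bigl(\alpha\ln\E_\nu[e^{-X}]+\mu(\nu)\bigr)+\bigl(\alpha\ln\E_{\nu'}[e^{X}]-\mu(\nu')\bigr)\le2\omega_* .
\]
Let $c$ be the supremum of the second bracket over $\nu'\in\cP$. \qed

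\begin{thebibliography}{99}\small
\bibitem[Audibert and Bubeck(2009)]{moss} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Audibert et~al.(2009)]{ucbv} J.-Y. Audibert, R. Munos, and Cs. Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 2009.
\bibitem[Az\'ema and Yor(1979)]{azema} J. Az\'ema and M. Yor. Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem[Babaioff et~al.(2014)]{bss} M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. \emph{SIAM Journal on Computing}, 2014.
\bibitem[Babaioff et~al.(2015)]{bks} M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM}, 2015.
\bibitem[Bubeck et~al.(2013)]{heavy} S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 2013.
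\bibitem[Dawid et~al.(2011)]{dawid} A. P. Dawid, S. de Rooij, P. Gr\"unwald, W. Koolen, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113, 2011.
\bibitem[Donoho and Liu(1991)]{donoho} D. Donoho and R. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 1991.
\bibitem[Ehm et~al.(2016)]{ehm} W. Ehm, T. Gneiting, A. Jordan, and F. Kr\"uger. Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society B}, 2016.
\bibitem[Freeman et~al.(2020)]{freeman} R. Freeman, D. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. \emph{ICML}, 2020.
\bibitem[Gaillard et~al.(2014)]{gaillard} P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.
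\bibitem[Garivier et~al.(2019)]{garivier} A. Garivier, P. M\'enard, and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 2019.
\bibitem[Gokul et~al.(2026)]{gokul} A. Gokul, J. Hartline, L. Hu, J. Ullman, and Y. Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348, 2026.
\bibitem[Hu and Simchi-Levi(2026)]{hu} H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.
\bibitem[Ito et~al.(2022)]{ito} S. Ito, T. Tsuchiya, and J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. \emph{COLT}, 2022.
\bibitem[Juditsky and Nemirovski(2009)]{juditsky} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. \emph{Annals of Statistics}, 2009.
\bibitem[Komiyama et~al.(2025)]{komiyama} J. Komiyama, N. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
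\bibitem[Lai and Robbins(1985)]{lai} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 1985.
\bibitem[Mortazavi et~al.(2024)]{mortazavi} A. Mortazavi, J. Lin, and N. Mehta. On the price of exact truthfulness in incentive-compatible online learning with bandit feedback: a regret lower bound for WSU-UX. arXiv:2404.05155, 2024.
\bibitem[Patton(2011)]{patton} A. Patton. Volatility forecast comparison using imperfect volatility proxies. \emph{Journal of Econometrics}, 2011.
\bibitem[Rohde and Steinberger(2020)]{rohde} A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. \emph{Annals of Statistics}, 2020.
\bibitem[Roughgarden and Schrijvers(2017)]{roughgarden} T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. \emph{NeurIPS}, 2017.
\bibitem[Schervish(1989)]{schervish} M. Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics}, 1989.
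\bibitem[Witkowski et~al.(2023)]{witkowski} J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock, and A. Krause. Incentive-compatible forecasting competitions. \emph{Management Science}, 2023.
\bibitem[Zimmert and Marinov(2024)]{zimmert} J. Zimmert and T. Marinov. Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480, 2024.
\end{thebibliography}

\appendix
\section{Proofs of the consequences}\label{app}

\subsection{Proof of Corollary~\ref{cor:rates}}

By Theorem~\ref{thm:main}, the truthful rates follow once we find the order of $\omega(\delta)$ for $0<\delta\le1$. Since $M_\nu(\theta)\le\theta$, the condition $d(\nu,\nu')\le\delta$ implies
\begin{equation}\label{eq:diff}
M_\nu(\theta)-M_{\nu'}(\theta)\le\min\{\theta,\,2\delta\sqrt\theta\}.
\end{equation}

\paragraph{Part (a)}
Since $\ln^2b\le1/b$ on $(0,1]$, we have $\E_\nu[\ell^2]\le2\E_\nu[1/b]+2\E_\nu[\ln^2b]\le16$. For honest experts whose losses have bounded second moments, Robust UCB has regret $\tilde O(\sqrt{KT})$ \citep{heavy}.

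Here $\mu(\nu)=1+\E_\nu[\ln b]$, which is bounded on $\cP$. The identities $\ln b=b-1-\int_0^1(\theta-b)_+\theta^{-2}d\theta$ and $m_\theta(b)=\theta(1-b)-(\theta-b)_+$ give
\[
\mu(\nu)-\mu(\nu')=\int_0^1\frac{M_\nu(\theta)-M_{\nu'}(\theta)}{\theta^2}\,d\theta .
\]
The numerator is at most $\E_{\nu'}[(\theta-b)_+]\le\E_{\nu'}[\theta^2/(4b)]\le\theta^2$. Use this bound for $\theta\le\delta^{2/3}$, and use \eqref{eq:diff} for larger $\theta$. This gives $\omega(\delta)\le5\delta^{2/3}$.

For the reverse bound, let $x=\delta^{2/3}/8$ and $b_0=(\frac12-4x^2)/(1-2x)\in[\frac12,\frac23]$. Both $\nu$ and $\nu'$ put mass $1-2x$ on the belief $b_0$. The forecaster $\nu$ puts its remaining mass on $2x$, while $\nu'$ splits it equally between $x$ and $3x$. Both have base rate $1/2$ and $\E[1/b]\le10/3$, and
\[
\mu(\nu)-\mu(\nu')=x\ln(4/3).
\]
The difference $M_\nu-M_{\nu'}$ vanishes outside $[x,3x]$ and is at most $x^2$. On that interval, $M_\nu(\theta)\ge(1-2x)\theta(1-b_0)\ge x/4$. Thus $d(\nu,\nu')\le x^2/\sqrt{x/4}\le\delta$, and $\omega(\delta)\ge\delta^{2/3}/30$. Hence $T\omega_*=\Theta(K^{1/3}T^{2/3})$.

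\paragraph{Part (b)}
Here $\mu(\nu)=\E_\nu[b^\gamma]$. With honest experts, the learner can treat $r^\gamma\in[0,1]$ as the loss and obtain regret $O(\sqrt{KT})$ \citep{moss}. Integration by parts gives
\[
\mu(\nu)=\tfrac12+\gamma(1-\gamma)\int_0^1M_\nu(\theta)\,\theta^{\gamma-2}\,d\theta .
\]
Using \eqref{eq:diff} and splitting the integral at $\delta^2$ gives $\omega(\delta)=O(\delta^{2\gamma})$.

For the reverse bound, let $x=\delta^2/2$. Let $\nu$ have beliefs uniform on $\{x,1-x\}$, and let $\nu'$ be perfect. Then $M_\nu\le x$, so $d(\nu,\nu')\le\delta$. Also $\mu(\nu)-\mu(\nu')\ge(x^\gamma-x)/2=\Omega(\delta^{2\gamma})$. Hence $T\omega_*=\Theta(K^\gamma T^{1-\gamma})$. \qed

\subsection{Proof of Theorem~\ref{thm:screen}}

Each uninformed expert has gap $q/4$, so we may assume $q>0$. With honest experts, cycle through the experts until one of them reports $0$ or $1$, and select that expert from then on. The expected number of cycles is at most $1/q$, so the regret is at most $(K-1)/4$.

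For the lower bound, let
\begin{equation}\label{eq:PQ}
P=\nu_0\bigl[\tfrac12,\tfrac12\bigr],\qquad Q=\nu_0\bigl[\tfrac{1-q}2,\tfrac{1-q}2\bigr].
\end{equation}
By \eqref{eq:twin}, these are twins of the uninformed and $q$-informed forecasters. They differ only in the bias of the coin that chooses between $\tilde b$ and $y$. By data processing,
\[
h^2(P,Q)\le h^2\bigl(\mathrm{Bern}(\tfrac12),\mathrm{Bern}(\tfrac{1-q}2)\bigr)\le q^2 .
\]
For $q=\frac18\sqrt{K/T}$, Lemma~\ref{lem:two} gives regret at least $Tq/96=\sqrt{KT}/768$. \qed

\subsection{Proof of Theorem~\ref{thm:instance}}

\paragraph{Lower bound}
We apply the change of measure of \citet{lai} to twins. Assume $\mu^*>0$, since otherwise there is nothing to prove. Fix a suboptimal expert $i$ and a number $0<\rho<\mu^*/\mu_i$.

Call the outcome $y$ \emph{unlikely} under $b$ if $y=\ind[b\le1/2]$. Let $a_y(b)=1-\rho/2$ if $y$ is unlikely under $b$, and $a_y(b)=\rho/2$ otherwise. By \eqref{eq:twin}, $P=\nu_i[a_0,a_1]$ is a twin of $\nu_i$, and $Q=\nu_i[\rho/2,\rho/2]$ is a twin of $\nu_i^\rho$.

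The two constructions differ only in the coin tossed after an unlikely outcome. Such an outcome has probability $\E[\min\{b,1-b\}]\le2\E[b(1-b)]=2\mu_i$. By data processing,
\[
\KL(P\|Q)\le2\mu_i\,\kl\bigl(1-\tfrac\rho2,\tfrac\rho2\bigr)=2\mu_i(1-\rho)\ln\frac{2-\rho}\rho\le\frac{4\mu_i(1-\rho)^2}\rho .
\]

Replacing $\nu_i$ by $\nu_i^\rho$ makes $i$ the unique best expert. Consistency and Claim~\ref{cl:twin} therefore give $n_i(P)=n_i(\nu_i)\le T^{o(1)}$ and $T-n_i(Q)=T-n_i(\nu_i^\rho)\le T^{o(1)}$. For any algorithm, and any two bandit problems that differ only in arm $i$, \citet{garivier} show the first inequality in
\[
n_i(P)\,\KL(P\|Q)\ge\kl\Bigl(\frac{n_i(P)}T,\frac{n_i(Q)}T\Bigr)\ge\Bigl(1-\frac{n_i(P)}T\Bigr)\ln\frac T{T-n_i(Q)}-\ln2 .
\]
The right side is at least $(1-o(1))\ln T$. Letting $\rho\uparrow\mu^*/\mu_i$ gives $\liminf_T n_i(\nu_i)/\ln T\ge\mu^*/(4\Delta_i^2)$. Multiply by $\Delta_i$ and sum over $i$.

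\paragraph{Upper bound}
Run Algorithm~\ref{alg} with side rounds, with $\theta$ uniform on $[0,1]$ and $\phi=1$. Since $\int_0^1S_\theta(r,y)\,d\theta=(r-y)^2/2$, the penalties of expert $i$ are $\mathrm{Bern}(\mu_i/2)$. Take $x_i=\sqrt{\mu_i/2}$ and
\[
l_n(W)=\sqrt{W/n}-\sqrt{2\ln T/n},\qquad u_n(W)=\sqrt{W/n}+\sqrt{2\ln T/n}.
\]
By the Chernoff bound and $\kl(x,x')\ge(\sqrt x-\sqrt{x'})^2$, condition \eqref{eq:good} fails with probability at most $2/T$. Failures and side rounds cost $O(1)$.

Suppose that \eqref{eq:good} holds, and let $k$ be a best expert. We have $(x_i-x_k)^2\ge\Delta_i^2/(8\mu_i)$. By Claim~\ref{cl:alg}, a suboptimal expert $i$ lies in $A_n$ only if $n\le256\,\mu_i\ln T/\Delta_i^2$. So $i$ is selected in at most $1+256\,\mu_i\ln T/\Delta_i^2$ of its own slots.

Expert $i$ receives other slots of epoch $n+1$ only if $J_{n+1}=i$. Since $k\in A_n$, this requires $W_{i,n}\le W_{k,n}$. By Hoeffding's inequality, that event has probability at most $e^{-n\Delta_i^2/8}$. The expected number of such slots is therefore bounded independently of $T$. The result follows from $\mu_i/\Delta_i=\mu^*/\Delta_i+1$. \qed

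\subsection{Proof of Theorem~\ref{thm:adv}}

Let $\epsilon=8B/T$ and $q=8\epsilon\le1$. Let the outcomes be independent fair coins. Give expert $1$ the belief with $|b_{1,t}-y_t|=\sqrt{1/4-\epsilon}$, and let all other experts be uninformed. The loss vector is $(\frac14-\epsilon,\frac14,\dots,\frac14)$ in every round. Claim~\ref{cl:twin} applies to each expert $i\ge2$, because it allows arbitrary report laws for the others.

Fix $i\ge2$, and take $P$ and $Q$ from \eqref{eq:PQ}. If expert $i$ were $q$-informed, its mean loss would be $\frac14-2\epsilon$. Each round spent on another expert would then cost at least $\epsilon$ in expectation. The worst-case guarantee and Claim~\ref{cl:twin} give $T-n_i(Q)\le B/\epsilon=T/8$. Hence $\Pr_Q(N_i\le T/2)\le1/4$.

Let $m=\lfloor1/(16q^2)\rfloor$, which is at most $T/2$ because $B\ge\sqrt T$. Since $h(P,Q)\le q$, Lemma~\ref{lem:stack} gives $\Pr_P(N_i\le m)\le1/2$. By Claim~\ref{cl:twin},
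\[
n_i(\nu_0)=n_i(P)\ge\frac{m+1}2\ge\frac1{32q^2}.
\]
The expected regret in the original environment is thus at least $(K-1)\epsilon/(32q^2)=2^{-14}(K-1)T/B$. Some fixed outcome sequence attains at least this average. \qed

\end{document}
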